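# Which Weights Give Fast Rates without Mixing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for weighted empirical risk minimization on time series usually assume mixing. We ask which weights make this assumption unnecessary when the loss is evaluated at the next observation of the series. For weights obtained by stretching a kernel to memory length $s$, the answer is a dichotomy. If the kernel is a $p$-function in Kingman's sense, weighted least squares over any bounded convex class of dimension $d$ has excess risk $O(d/s)$ on every stationary process with bounded responses. For every other kernel, the worst-case excess risk stays bounded away from zero, already for estimating a constant in an interval. Exponential, power-law and all other log-convex kernels are of the first kind. Uniform windows, triangular and Gaussian kernels, and Brown's double smoothing are of the second. For arbitrary nonnegative weight vectors, we bound the best excess risk attainable from the weighted empirical risk above and below by powers of the error in a renewal equation. The positive results extend to drifting processes with unrestricted dependence and covariate shift.

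## 1 Introduction

A forecaster who suspects that old data are stale will usually discount them. Given observations $X_t=(Y_t,Z_t)$, a loss $L$, and weights $w_1,w_2,\dots$ indexed by age, weighted empirical risk minimization (ERM) predicts $Y_t$ by $\hat h_t(Z_t)$, where
$$
R_t^w(h)=\sum_{j\ge1}w_jL(X_{t-j},h),\qquad \hat h_t\in\arg\min_{h\in\mathcal H}R_t^w(h).
$$
Brock and Nagler (2026a) prove fast rates for this method under $\beta$- and $\rho$-mixing. Their learning bound sees the weights through the effective sample size $1/\|w\|_2^2$ and a few constants of the weight class. Uniform windows and exponential smoothing therefore receive the same rate.

That bound treats $\hat h_t$ as fixed and integrates over the marginal law of $X_t$. Some restriction on dependence is unavoidable for this criterion, as a series that repeats its first observation forever shows. The loss that the forecaster incurs, however, is $L(X_t,\hat h_t)$ at the actual next observation. On the repeating series, this loss is as small as the class allows. We therefore ask: *for which weights does weighted ERM have a fast rate at the next observation, whatever the dependence?*

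The answer depends on the shape of the weights, through the renewal equation
$$
w=\alpha\pi+(1-\alpha)\,\pi*w. \tag{1}
$$
Here $\pi$ is a probability distribution on the positive integers, $*$ is convolution, and $1/\alpha$ plays the role of the sample size.

### Contributions

**A dichotomy for kernel weights.** Solutions of (1) have excess risk at most $4d\log\frac1{1-\alpha}$ on every stationary process (Theorem 3.1). Our main result, Theorem 3.2, gives the converse for weights $w_j\propto k(j/s)$. Either the kernel $k$ yields a renewal sequence at every scale and the rate is $d/s$, or the worst-case excess risk does not tend to zero at all.

**Arbitrary weight vectors.** Theorem 3.4 extends the characterization beyond kernels and beyond ERM. We define a renewal defect $D(w)$. Among all rules that average $M$ hypotheses according to their weighted empirical risks, the best worst-case excess risk lies between $2^{-10}D(w)^4$ and $8D(w)\log M$, once $M$ exceeds twice the length of $w$.

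**Drift and applications.** Section 4 gives a learning–drift decomposition for renewal weights under an arbitrary joint law. Section 5 applies it to linear models, basis expansions and smooth regression.

### Related work

Besides Brock and Nagler (2026a), fast rates under mixing are obtained by Deb and Mukherjee (2024) and Ziemann et al. (2024), among others. Brock and Nagler (2026b) refine the drift term and keep an estimation bound of the same type. Kuznetsov and Mohri (2020) allow arbitrary dependence and general weights, at the price of a discrepancy term that need not be small.

Bounds free of dependence assumptions come from online learning, where two shapes of weights are well understood. For exponential discounting, Yuan and Lamperski (2020) and Jacobsen and Cutkosky (2024) prove regret bounds for variants of least squares; see also Wang et al. (2026). Our upper bounds for exponential weights should be regarded as known. For uniform windows, Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that broad families of algorithms suffer constant regret per round. General discount sequences appear in Cesa-Bianchi and Lugosi (2006, Section 2.11), where the performance criterion is itself discounted. To our knowledge, neither the positive result for log-convex and general renewal weights nor a characterization of the admissible weights was available.

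Several ingredients are classical. The upper bounds extend the be-the-leader argument (Kalai and Vempala, 2005), using the log-determinant potential (Azoury and Warmuth, 2001; Vovk, 2001) and exp-concavity. The operators $x\mapsto x-(1-\alpha)\pi*x$ are causal multipliers of Zames and Falb (1968). For linear losses, our telescoping inequality is a form of their positivity property, which Willems and Brockett (1968) characterized for matrices. Obtaining a positive resolvent from a maximum principle is an idea of Hunt (1957). Testing a rule on data whose summary statistic is constant follows Schneider and Vodrahalli (2024).

## 2 Setup and notation

We use the square loss and write $\ell_t(h)=(Y_t-h(Z_t))^2$. Weights satisfy $\sum_j|w_j|<\infty$ and $\sum_jw_j=1$. Minimizers are chosen measurably, with ties broken arbitrarily. In Section 3, $(X_t)_{t\in\mathbb Z}$ is strictly stationary, and the *excess risk* is
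$$
\mathcal E=\mathbb E[\ell_0(\hat h_0)]-\min_{h\in\mathcal H}\mathbb E[\ell_0(h)].
$$
The first expectation is over the joint law of $X_0$ and its past. Section 4 treats finite, nonstationary samples.

**Definition 2.1 (Renewal weights).** For $\alpha\in(0,1)$, the weights $w$ are *$\alpha$-renewal* if (1) holds for some probability distribution $\pi$ on $\{1,2,\dots\}$.

Equivalently, $w=\sum_{m\ge1}\alpha(1-\alpha)^{m-1}\pi^{*m}$. This is exponential smoothing on a random clock whose ticks have law $\pi$.

A *renewal sequence* satisfies $u_0=1$ and $u_j=\sum_{i=1}^jf_iu_{j-i}$, where $f_i\ge0$ and $\sum_if_i\le1$. Taking $f=(1-\alpha)\pi$ shows that $w$ is $\alpha$-renewal exactly when
$$
u_0=1,\qquad u_j=\frac{1-\alpha}{\alpha}\,w_j\quad(j\ge1) \tag{2}
$$
is a renewal sequence. In that case, $\alpha/(1-\alpha)=1/\sum_{j\ge1}u_j$.

**Definition 2.2 (Kernels and $p$-functions).** A *kernel* is a right-continuous, integrable function $k\colon[0,\infty)\to\mathbb R$ of bounded variation with $k(0)=1$ and $\int k>0$. Its weights at memory length $s$ are
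$$
w_j=k(j/s)/N_s,\qquad N_s=\sum_{j\ge1}k(j/s)=s\int k+O(1).
$$
The kernel is a *$p$-function* if it is continuous and $(k(j/s))_{j\ge0}$ is a renewal sequence for every $s>0$.

Such functions are the standard $p$-functions of Kingman's (1972) theory of regenerative phenomena.

**Example 2.3.** Appendix D verifies the following.

1. Exponential smoothing, $w_j=\alpha(1-\alpha)^{j-1}$, is $\alpha$-renewal.
2. Positive log-convex weights are $\alpha$-renewal with $\alpha/(1-\alpha)=w_1^2/w_2$. Positive log-convex kernels are $p$-functions. This includes $(1+x)^{-r}$ for $r>1$ and mixtures of exponentials.
3. No compactly supported kernel is a $p$-function. Neither is the Gaussian kernel $e^{-x^2}$, nor the kernel $(1-x/2)e^{-x}$ of Brown's double smoothing.

## 3 Fast rates without mixing

### 3.1 Assumptions

The first assumption is in force throughout.

**(A1)** The responses $Y_t$ and all hypotheses take values in $[-1,1]$.

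The upper bounds for ERM also use the following.

**(A2)** The class $\mathcal H$ is convex, closed in sup-norm, and has affine dimension $d<\infty$.

We do not assume mixing, ergodicity, norm equivalence or correct specification. Convexity cannot be dropped for ERM. With $\mathcal H=\{-1,1\}$, alternating labels and strictly decreasing weights, ERM repeats the last label and is always wrong. Section 3.3 handles nonconvex classes by averaging.

### 3.2 Main result

For renewal weights, the expected forecast loss exceeds the expected training loss by little.

**Theorem 3.1.** *Assume (A2) and let $w$ be $\alpha$-renewal. For every stationary process,*
$$
\mathbb E[\ell_0(\hat h_0)]\le\mathbb E[R_0^w(\hat h_0)]+4d\log\frac1{1-\alpha}.
$$
*In particular, $\mathcal E\le4d\log\frac1{1-\alpha}\le4d\,\frac{\alpha}{1-\alpha}$.*

Among kernel weights, there are no other examples, even at slower rates.

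**Theorem 3.2 (Dichotomy).** *Let $k$ be a kernel, and use its weights at memory length $s$.*

*(i) If $k$ is a $p$-function, then $\mathcal E\le4d/N_s$ for every $s>0$, every class satisfying (A2), and every stationary process.*

*(ii) If $k$ is not a $p$-function, there are $c,C>0$ such that the following holds for all large $s$. For some stationary process with $\mathbb EY_0=0$ and mixing coefficients $\beta(j),\rho(j)\le e^{-j/(Cs)}$, weighted ERM over the constants in $[0,1]$ has $\mathcal E\ge c$.*

The model in (ii) is one-dimensional and correctly specified. Its mixing time is of the order of the memory length, where mixing-based bounds are uninformative. On the same process, exponential or power-law weights with the same memory length have excess risk $O(1/s)$.

**Proof idea.** The full proofs are in Appendix B. There are two steps.

*Concavity along the renewal equation.* Let $B_t=\alpha\ell_t+(1-\alpha)R_t^w$ be the risk after $X_t$ has been included. Equation (1) says that $R_t^w$ is a mixture of the earlier $B_{t-j}$. The minimum of a risk and the log-determinant of its Hessian are both concave. By stationarity, neither increases on average in passing from $R_t^w$ to $B_t$. These two increments control the forecast loss.

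*A maximum principle.* If ERM over $[0,1]$ is uniformly consistent, a signal with nonpositive mean cannot have negative inner product with the positive part of its smoothed version. This forces the resolvents of the smoothing operator to preserve positivity. The theorems of Bochner and Kingman then identify $k$ as a $p$-function.

**Remark 3.3.** Regularization does not repair a kernel in case (ii). The worst-case excess risk stays bounded away from zero for all forecasts $\psi_s(\sum_jw_jY_{t-j})$ with $\psi_s\colon\mathbb R\to[0,1]$. See Appendix B.2.

### 3.3 Arbitrary weight vectors

For general weights, we measure the error in (1) by
$$
\eta(w,\alpha,\pi)=\|w-\alpha\pi-(1-\alpha)\pi*w\|_1,\qquad
D(w)=\inf_{\alpha\in(0,1],\,\pi}\Big\{\alpha+\frac{\eta(w,\alpha,\pi)}\alpha\Big\}.
$$
We call $D(w)$ the *renewal defect*. If $v$ is $\alpha$-renewal, then $D(w)\le\alpha+2\|w-v\|_1/\alpha$. For example, exponential weights cut off at age $\lceil2\alpha^{-1}\log(1/\alpha)\rceil$ and renormalized have $D(w)\le5\alpha$.

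Let $|\mathcal H|=M\ge2$. A *risk-based rule* is a measurable map $\Gamma$ from $\mathbb R^{\mathcal H}$ to the probability vectors on $\mathcal H$. It forecasts with $\hat h_t=\sum_h\Gamma_h(R_t^w)\,h$. Examples are ERM, penalized ERM, and the Gibbs rule
$$
\Gamma_h(R)\propto\exp\Big(-\frac{1-\alpha}{8\alpha}R(h)\Big). \tag{3}
$$
Define
$$
\mathcal E_M(w)=\sup_{|\mathcal H|=M}\ \inf_\Gamma\ \sup_{\text{stationary processes}}\mathcal E.
$$

**Theorem 3.4.** *For all weights $w$ and all $\alpha,\pi$, rule (3) satisfies*
$$
\mathcal E\le8\alpha\log M+4\eta(w,\alpha,\pi)/\alpha
$$
*on every stationary process. If $w\ge0$ is supported on $\{1,\dots,n\}$ and $M\ge2n+1$, then*
$$
2^{-10}D(w)^4\le\mathcal E_M(w)\le8D(w)\log M.
$$

Thus, for any sequence of nonnegative weight vectors $w^{(n)}\in\mathbb R^n$, the risk $\mathcal E_{2n+1}(w^{(n)})$ decays polynomially in $n$ if and only if $D(w^{(n)})$ does.

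### 3.4 Lower bound for histograms

**Proposition 3.5.** *Let $w\ge0$, and let $\mathcal H$ consist of all functions from $\{1,\dots,d\}$ to $[-1,1]$. For some stationary process with $\mathbb E[Y_0\mid Z_0]=0$, weighted ERM has*
$$
\mathcal E\ge\frac{d\|w\|_\infty}{1+d\|w\|_\infty}.
$$

The rate in Theorem 3.2(i) is therefore sharp for $d\le s$. For log-convex weights with $w_2\ge w_1/2$, the worst-case excess risk is $\min\{1,dw_1\}$ up to numerical constants.

This can differ from what the effective sample size suggests. For $w_j\propto j^{-r}e^{-j/s}$ with $0<r<1/2$, we have $\|w\|_2^2\asymp1/s$ but $w_1\asymp s^{r-1}$.

## 4 Bounds on the drift error

Now let $X_1,\dots,X_n$ have an arbitrary joint law, with marginals $P_t$ and fixed versions of the regression functions $h_t^*(z)=\mathbb E[Y_t\mid Z_t=z]$. Set $\ell_t=0$ for $t\le0$, so that $\hat h_t$ uses only the observed past. The average excess risk is
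$$
\bar{\mathcal E}_n=\frac1n\sum_{t=1}^n\mathbb E[\ell_t(\hat h_t)-\ell_t(h_t^*)].
$$
For deterministic comparators $g_1,\dots,g_n\in\mathcal H$, put
$$
\Delta_j=\frac1n\sum_{i=1}^n\ \max_{i\le t\le\min\{i+j,n\}}\|g_t-h_i^*\|_{L_2(P_i)}^2.
$$

**Theorem 4.1.** *Let $w$ be $\alpha$-renewal and set $\mu_n=\sum_j\pi_j\min\{j,n\}$. Under (A2), weighted ERM satisfies*
$$
\bar{\mathcal E}_n\le\underbrace{4d\Big[\log\frac1{1-\alpha}+\frac{1+\mu_n\log(1+4n/\alpha)}n\Big]}_{\text{learning error}}+\underbrace{\sum_{j\ge1}w_j\Delta_j}_{\text{drift and approximation}}.
$$
*For a class of $M$ hypotheses, rule (3) satisfies the same bound with learning error $8(\alpha+\mu_n/n)\log M$.*

The theorem needs neither comparable norms across time nor a density-ratio factor, both of which appear in Brock and Nagler (2026a). In return, it controls an expected time average, whereas their bounds hold with high probability at each time.

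For the examples, let $s\ge1$ and $\nu>0$. Take $k(x)=e^{-x}$, or $k(x)=(1+x)^{-r}$ with $r>\max\{2,1+2\nu\}$. Then $\alpha\asymp1/s$ and $\mu_n\lesssim1$, with constants depending on $k$.

**Example 4.2 (Smooth drift).** Suppose that $h_t^*\in\mathcal H$ and $\|h_t^*-h_i^*\|_{L_2(P_i)}\le\kappa|t-i|^\nu$. With $g_t=h_t^*$, the drift error is at most $\kappa^2\sum_jw_jj^{2\nu}\lesssim\kappa^2s^{2\nu}$.

**Example 4.3 (Structural breaks).** Suppose that $h_t^*\in\mathcal H$ changes $S$ times and all distances $\|h_t^*-h_i^*\|_{L_2(P_i)}$ are at most $\Delta$. Each break affects at most $j$ summands of $\Delta_j$. The drift error is thus $O(\Delta^2Ss/n)$.

## 5 Excess risk in selected applications

We keep these kernels and the smooth drift condition, and assume $n\ge3$ and $s\log n\le n$. The covariate laws may change arbitrarily over time.

*Linear models.* Let $\|Z_t\|_2\le1$ in $\mathbb R^p$ and $h_t^*\in\mathcal H=\{z\mapsto\beta^\top z:\|\beta\|_2\le1\}$.

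*Basis expansions.* Let $h_t^*$ be 1-Lipschitz on $[0,1]$, and use step functions on $\lceil s^{1/3}\rceil$ equal bins.

*Smooth regression.* Let $h_t^*$ lie in a fixed $a$-Hölder ball on $[0,1]^p$, and apply rule (3) to a sup-norm net of that ball. Write $\varrho=2a/(2a+p)$.

**Table 1.** Upper bounds up to constants. The last column applies when the optimal $s$ lies in $[1,n/\log n]$.

| Class | Method | Learning and approximation | $\bar{\mathcal E}_n$ at the optimal $s$ |
|---|---|---|---|
| Linear | ERM | $p/s$ | $(p^{2\nu}\kappa^2)^{1/(2\nu+1)}$ |
| Basis | ERM | $s^{-2/3}$ | $\kappa^{2/(3\nu+1)}$ |
| Hölder | Gibbs | $s^{-\varrho}$ | $\kappa^{2\varrho/(2\nu+\varrho)}$ |

The third column consists of the iid rates at sample size $s$, without logarithmic factors. Appendix C gives the calculations.

## 6 Discussion

Windows and exponential weights with the same effective sample size behave alike under fast mixing. Once dependence can last as long as the memory, they differ by a constant in worst-case excess risk. The property that protects exponential smoothing is the renewal equation. Power-law and seasonal weights can share it, and among kernels it is necessary for uniform consistency.

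Two questions remain open. The exponents in Theorem 3.4 do not match, so for general weight vectors we determine the rate only up to a power. Also, Theorem 3.2(ii) uses an active constraint, and more kernels can be admissible without one. In the unconstrained location model, Brown's kernel has error transfer function $(i\omega/(1+i\omega))^2$, which amplifies no frequency. We have not determined the admissible kernels for unconstrained linear regression.

## References

- K. Azoury and M. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.
- T. Brock and T. Nagler (2026a). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
- T. Brock and T. Nagler (2026b). Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
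- N. Deb and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning. arXiv:2401.08978.
- G. A. Hunt (1957). Markoff processes and potentials II. *Illinois J. Math.* 1.
- A. Jacobsen and A. Cutkosky (2024). Online linear regression in dynamic environments via discounting. *ICML*.
- A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71.
- T. Kaluza (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28.
- J. F. C. Kingman (1972). *Regenerative Phenomena*. Wiley.
- A. Kolmogorov and V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- V. Kuznetsov and M. Mohri (2020). Discrepancy-based theory and algorithms for forecasting non-stationary time series. *Ann. Math. Artif. Intell.* 88.
- R. Schilling, R. Song and Z. Vondraček (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
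- J. Schneider and K. Vodrahalli (2024). Online learning with bounded recall. *ICML*.
- V. Vovk (2001). Competitive on-line statistics. *Int. Stat. Rev.* 69.
- Y. Wang, Y. Goude and Q. Yao (2026). Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.
- J. Willems and R. Brockett (1968). Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control* 13.
- J. Yuan and A. Lamperski (2020). Trading-off static and dynamic regret in online least-squares and beyond. *AAAI*.
- G. Zames and P. Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.
- A. Zapechelnyuk (2008). Better-reply dynamics with bounded recall. *Math. Oper. Res.* 33.
- I. Ziemann, S. Tu, G. Pappas and N. Matni (2024). Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. arXiv:2402.05928.

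## A Preliminary results

### A.1 One-step inequalities

The inequalities in this section hold for every data sequence. Write $(\pi*x)_t=\sum_j\pi_jx_{t-j}$ and $B_t=\alpha\ell_t+(1-\alpha)R_t^w$. Since $\pi*B=(\alpha\pi+(1-\alpha)\pi*w)*\ell$ and $0\le\ell_t\le4$,
$$
\sup_{h\in\mathcal H}|R_t^w(h)-(\pi*B)_t(h)|\le4\eta(w,\alpha,\pi). \tag{4}
$$

Under (A2), $\mathcal H$ is compact. Choose $h_0,\dots,h_d\in\mathcal H$ spanning a simplex of maximal volume, and let $\Phi=(h_i-h_0)_{i=1}^d$. By Cramer's rule, every $h\in\mathcal H$ equals $h_0+\beta^\top\Phi$ with $\|\beta\|_\infty\le1$. Moreover, $\Phi_t=\Phi(Z_t)$ satisfies $\|\Phi_t\|_2^2\le4d$. For finite samples, set $\Phi_t=0$ when $t\le0$.

For $\epsilon>0$, define
$$
S_t=\sum_jw_j\Phi_{t-j}\Phi_{t-j}^\top,\qquad
G_t=\epsilon I+\alpha\Phi_t\Phi_t^\top+(1-\alpha)S_t,\qquad
\gamma_t=\log\det(G_t/\epsilon).
$$
For $w\ge0$, the arithmetic–geometric mean inequality gives $0\le\gamma_t\le d\log(1+4/\epsilon)$. The parameter $\epsilon$ is used only in the analysis.

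**Lemma A.1.** *Assume (A2) and let $w$ be $\alpha$-renewal. Put $m_t=\min_{\mathcal H}R_t^w$ and $b_t=\min_{\mathcal H}B_t$. Then $m_t\ge(\pi*b)_t$, and*
$$
\ell_t(\hat h_t)\le\frac{b_t-(1-\alpha)m_t}\alpha+4\big[\gamma_t-(\pi*\gamma)_t\big]+4d\log\frac1{1-\alpha}+\frac{4d\epsilon}\alpha.
$$

*Proof.* By (4), $R_t^w=(\pi*B)_t$, which gives the first claim.

Let $e=Y_t-\hat h_t(Z_t)$, and write $h\in\mathcal H$ as $\hat h_t+\delta^\top\Phi$ with $\|\delta\|_2^2\le4d$. First-order optimality on the convex set $\mathcal H$ gives $R_t^w(h)\ge m_t+\delta^\top S_t\delta$. Hence
$$
B_t(h)\ge\alpha e^2+(1-\alpha)m_t-2\alpha e\,\delta^\top\Phi_t+\delta^\top G_t\delta-4d\epsilon.
$$
The two terms containing $\delta$ sum to at least $-\alpha e^2\lambda_t$, where $\lambda_t=\alpha\Phi_t^\top G_t^{-1}\Phi_t\in[0,1)$. Since $e^2\le4$,
$$
e^2\le\frac{b_t-(1-\alpha)m_t}\alpha+4\lambda_t+\frac{4d\epsilon}\alpha.
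$$

It remains to bound $\lambda_t$. Equation (1) gives $\epsilon I+S_t=(\pi*G)_t$, so
$$
G_t-\alpha\Phi_t\Phi_t^\top\succeq(1-\alpha)(\pi*G)_t.
$$
The left side has determinant $(1-\lambda_t)\det G_t$. By concavity of $\log\det$,
$$
\lambda_t\le-\log(1-\lambda_t)\le\gamma_t-(\pi*\gamma)_t+d\log\frac1{1-\alpha}.\qquad\blacksquare
$$

**Lemma A.2.** *For $|\mathcal H|=M$, let*
$$
\Psi(F)=-8\alpha\log\Big(\frac1M\sum_he^{-F(h)/(8\alpha)}\Big),\qquad \tilde b_t=\Psi(B_t).
$$
*Then $\tilde b_t\le\min_{\mathcal H}B_t+8\alpha\log M$, and rule (3) satisfies*
$$
\alpha\ell_t(\hat h_t)\le\tilde b_t-(1-\alpha)(\pi*\tilde b)_t+4\eta(w,\alpha,\pi).
$$

*Proof.* The first claim follows by keeping one term of the sum. The function $x\mapsto e^{-x^2/8}$ is concave on $[-2,2]$, so
$$
\alpha\ell_t(\hat h_t)\le-8\alpha\log\sum_h\Gamma_h(R_t^w)e^{-\ell_t(h)/8}=\Psi(B_t)-\Psi((1-\alpha)R_t^w).
$$
The map $\Psi$ is concave and 1-Lipschitz in sup-norm, and $\Psi(0)=0$. Together with (4), this gives
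$$
\Psi((1-\alpha)R_t^w)\ge(1-\alpha)\Psi(R_t^w)\ge(1-\alpha)(\pi*\tilde b)_t-4\eta(w,\alpha,\pi).\qquad\blacksquare
$$

### A.2 A maximum principle for kernels

A *Bernstein function* has the form
$$
v\mapsto bv+\int_{(0,\infty]}(1-e^{-vx})\,\Lambda(dx),\qquad v>0,
$$
where $b\ge0$ and $\Lambda$ is a positive measure with $\int(1-e^{-x})\Lambda(dx)<\infty$. An atom at infinity contributes a constant. The coefficient $b$ is the limit, as $v\to\infty$, of the function divided by $v$. We use two published facts.

- Finite pointwise limits of Bernstein functions are Bernstein functions (Schilling et al., 2012, Chapter 3).
- The reciprocal of a Bernstein function with $b=1$ is the Laplace transform of a standard $p$-function (Kingman, 1972, Theorem 3.1). Such a function is continuous, and its values on every grid $\{j/s:j\ge0\}$ form a renewal sequence (Kingman, 1972, Chapter 2).

Let $\bar k=k/\int k$ and $Ty(x)=\int_0^\infty\bar k(a)y(x-a)\,da$. For a periodic function, $\langle\cdot\rangle$ denotes the mean over a period.

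**Lemma A.3.** *Suppose that $\langle y\,(Ty)_+\rangle\ge0$ for every real trigonometric polynomial $y$, of any period, with $\langle y\rangle\le0$. Then $k$ is a $p$-function.*

*Proof.* Let $K(\omega)=\int\bar k(a)e^{-i\omega a}\,da$, so that $K(0)=1$. Take $y(x)=\cos\omega x$ with $\omega\ne0$. A shift by half a period shows that $\langle y|Ty|\rangle=0$. Therefore
$$
0\le\langle y(Ty)_+\rangle=\tfrac12\langle y\,Ty\rangle=\tfrac14\operatorname{Re}K(\omega).
$$
For each $N>0$, the function $\chi_N=NK/(1+NK)$ is thus well defined and continuous.

Let $\xi(x)=\sum_rc_re^{i\omega_rx}$ be a nonnegative periodic trigonometric polynomial, and put
$$
y(x)=-\sum_r\frac{c_r}{1+NK(\omega_r)}e^{i\omega_rx}.
$$
Then $y$ is real, $y+NTy=-\xi$, and $\langle y\rangle=-\langle\xi\rangle/(1+N)\le0$. Multiplying by $(Ty)_+$ and averaging gives
$$
N\langle(Ty)_+^2\rangle=-\langle\xi(Ty)_+\rangle-\langle y(Ty)_+\rangle\le0.
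$$
Hence $Ty\le0$ everywhere, and $\sum_rc_r\chi_N(\omega_r)=-N\,Ty(0)\ge0$.

Apply this to $\xi=|\sum_az_ae^{i\omega_ax}|^2$ with rational $\omega_a$. We obtain
$$
\sum_{a,b}z_a\bar z_b\,\chi_N(\omega_a-\omega_b)\ge0.
$$
By continuity, $\chi_N$ is positive definite on $\mathbb R$. By Bochner's theorem, it is the Fourier transform of a positive measure $Q_N$ of mass $N/(N+1)<1$.

Since $NK=\chi_N/(1-\chi_N)$, uniqueness of Fourier transforms yields
$$
N\bar k(x)\mathbf 1_{\{x>0\}}\,dx=\sum_{m\ge1}Q_N^{*m}(dx).
$$
Thus $k\ge0$ and $Q_N$ is concentrated on $(0,\infty)$. Let $\mathcal L(v)>0$ be the Laplace transform of $\bar k$. Taking Laplace transforms in the last display and rearranging gives
$$
\frac N{1+N\mathcal L(v)}=\frac N{N+1}+N\int(1-e^{-vx})\,Q_N(dx).
$$
The right side is a Bernstein function. Letting $N\to\infty$ shows that $1/\mathcal L$ is one, and hence so is $1/\int_0^\infty e^{-vx}k(x)\,dx$. The latter has $b=1$, because $v\int_0^\infty e^{-vx}k(x)\,dx\to k(0)=1$.

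By Kingman's theorem and uniqueness of Laplace transforms, $k$ agrees almost everywhere with a $p$-function. Right-continuity gives equality everywhere. $\blacksquare$

## B Proofs of main results

### B.1 Proof of Theorem 3.1

The sequences $m_t,b_t,\gamma_t$ are bounded and stationary. Hence $\mathbb E[\gamma_0-(\pi*\gamma)_0]=0$, and $m_0\ge(\pi*b)_0$ implies $\mathbb Eb_0\le\mathbb Em_0$. Taking expectations in Lemma A.1 gives
$$
\mathbb E\ell_0(\hat h_0)\le\mathbb Em_0+4d\log\frac1{1-\alpha}+\frac{4d\epsilon}\alpha.
$$
Let $\epsilon\to0$. Finally, $\mathbb Em_0\le\min_h\mathbb ER_0^w(h)=\min_h\mathbb E\ell_0(h)$. $\blacksquare$

### B.2 Proof of Theorem 3.2 and Remark 3.3

For (i), apply (2) with $u_j=k(j/s)$. The weights are $\alpha$-renewal with $\alpha/(1-\alpha)=1/N_s$, and Theorem 3.1 applies.

For (ii), let $\Pi$ be the projection onto $[0,1]$. Since the weights sum to one, ERM is $\hat h_0=\Pi(\sum_jw_jY_{-j})$, also for signed weights. By Lemma A.3, there is a periodic trigonometric polynomial $y$ with
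$$
\langle y\rangle\le0,\qquad g:=-\langle y(Ty)_+\rangle>0.
$$
Rescale $y$ so that $|y|,|Ty|\le1/2$. Then $g\le1/4$.

*Step 1: a periodic signal.* Let $Y_t=y(U+t/s)$, with $U$ uniform over a period. For each $\omega$, the function $k(a)e^{-i\omega a}$ is integrable and of bounded variation, so its Riemann sums converge to its integral. Thus $\sum_jw_jY_{-j}\to Ty(U)$ uniformly as $s\to\infty$. Consequently,
$$
\mathbb E[(Y_0-\hat h_0)^2-Y_0^2]\ge-2\mathbb E[Y_0\hat h_0]\longrightarrow2g.
$$

*Step 2: correct specification.* Use the process of Step 1 with probability $q=g/2$. Otherwise, use the constant sequence with value $b=-q\langle y\rangle/(1-q)\in[0,1]$. This mixture is stationary with mean zero, so the best constant is $0$.

On the constant sequence, the loss difference is $-b^2$, and $(1-q)b^2\le2q^2$. Therefore
$$
\liminf_{s\to\infty}\mathcal E\ge2gq-2q^2=g^2/2. \tag{5}
$$

*Step 3: mixing.* Declare each time a restart independently with probability $1/(Cs)$. On each stretch between restarts, use an independent copy of the process of Step 2. The result is stationary and has the same marginal law.

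Given a restart in $(t,t+j]$, the past up to $t$ and the future from $t+j$ are independent and have their unconditional laws. Their joint law is therefore a mixture of the product law and another coupling, the latter with weight at most $e^{-j/(Cs)}$. This bounds both $\beta(j)$ and $\rho(j)$.

Fix $A>0$. With probability at least $1-A/C$, the observations from time $-\lfloor As\rfloor$ to $0$ belong to a single copy. The loss lies in $[0,4]$ and is 4-Lipschitz in the forecast. The restarts thus change $\mathcal E$ by at most
$$
4A/C+8\sum_{j>As}|w_j|.
$$
The sum tends to $\int_A^\infty|\bar k|$ as $s\to\infty$. Choose $A$ and then $C$ so that the change is eventually below $g^2/8$. By (5), claim (ii) holds with $c=g^2/4$.

*The remark.* Suppose that $\psi_s$ has worst-case excess risk $\epsilon_s$. On the constant sequence with value $x\in[-1,1]$,
$$
\epsilon_s\ge(x-\psi_s(x))^2-(x-\Pi x)^2\ge(\psi_s(x)-\Pi x)^2.
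$$
In Step 2, the weighted average lies in $[-1,1]$ for large $s$. The excess risk of ERM there is consequently at most $\epsilon_s+4\sqrt{\epsilon_s}$. By (5), $\liminf_s\epsilon_s>0$. $\blacksquare$

### B.3 Proof of Theorem 3.4

*Upper bounds.* Lemma A.2 and stationarity give
$$
\mathbb E\ell_0(\hat h_0)\le\mathbb E\tilde b_0+\frac{4\eta(w,\alpha,\pi)}\alpha,\qquad
\mathbb E\tilde b_0\le\min_h\mathbb E\ell_0(h)+8\alpha\log M.
$$
This is the first claim. Since $4\le8\log M$, optimizing over $\alpha$ and $\pi$ yields $\mathcal E_M(w)\le8D(w)\log M$.

For the lower bound, assume $D(w)>0$. The choice $\alpha=1$, $\pi=w$ shows that $D(w)\le1$. From now on, fix $\alpha=D(w)/2\le1/2$ and $\eta=\alpha^2$.

*Step 1: a separating sequence.* By the definition of $D(w)$, the convex set of all sequences $\alpha\pi+(1-\alpha)\pi*w$ has $\ell_1$-distance at least $\eta$ from $w$. The Hahn–Banach theorem provides a separating sequence $\phi\colon\{1,2,\dots\}\to[-1,1]$. Put $\xi(i)=\sum_jw_j\phi(i+j)$. Taking $\pi$ to be a point mass gives
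$$
\alpha\phi(i)+(1-\alpha)\xi(i)\le\xi(0)-\eta\qquad(i\ge1). \tag{6}
$$

*Step 2: a cyclic version.* On $\mathbb Z/2n\mathbb Z$, define $\bar\phi(i)=\phi(i)$ for $1\le i\le n$ and $\bar\phi(i)=-2$ for $n<i\le2n$. Let
$$
\bar\xi(i)=\sum_jw_j\bar\phi(i+j),\qquad \xi^*=\max_i\bar\xi(i),\qquad c=\xi^*-\eta.
$$
Then $\xi^*\ge\bar\xi(0)=\xi(0)\ge-1$. We claim that
$$
\alpha\bar\phi(i)+(1-\alpha)\bar\xi(i)\le c\qquad\text{for all }i. \tag{7}
$$
For $1\le i\le n$, the indices $i+j$ do not exceed $2n$. Since $w\ge0$, we have $\bar\xi(i)\le\xi(i)$, and (6) applies. For $n<i\le2n$, the left side of (7) is at most $\xi^*-\alpha(2+\xi^*)\le\xi^*-\alpha\le c$.

*Step 3: a regression problem.* Let $\mathcal H$ be the coordinate maps on $[-1,1]^M$. Index $2n$ coordinates by $\mathbb Z/2n\mathbb Z$, and call the others spare. Put $\sigma=\eta/16$. Encode a vector $x\in[-2,2]^M$ by the observation
$$
Y=1,\qquad Z^{(i)}=1-\sqrt{1-\sigma x_i}.
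$$
Then $|Z^{(i)}|\le2\sigma$, and hypothesis $i$ has loss $1-\sigma x_i$. For a probability vector $q$, the corresponding average of hypotheses has loss
$$
1-\sigma q^\top x-\operatorname{Var}_{i\sim q}(Z^{(i)})\ge1-\sigma q^\top x-4\sigma^2. \tag{8}
$$

Let $x^{r}$ and $\bar x^{r}$ have cyclic coordinates $\bar\phi(i-r)$ and $\bar\xi(i-r)$, respectively, and spare coordinates $c$. They lie in $[-2,2]^M$, and $\sum_jw_jx^{r-j}=\bar x^r$.

Fix a rule $\Gamma$ with worst-case excess risk $\epsilon$, and set $q^r=\Gamma(1-\sigma\bar x^r)$. On the constant process encoding $\bar x^r$, the rule uses $q^r$. Comparing with the best coordinate, (8) gives
$$
\epsilon\ge\sigma\big(\xi^*-(q^r)^\top\bar x^r\big)-4\sigma^2. \tag{9}
$$
Now let $U$ be uniform on $\mathbb Z/2n\mathbb Z$, and let $X_t$ encode $x^{U+t}$. This process is stationary, and the rule uses $q^U$ at time $0$. Comparing with a spare coordinate gives
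$$
\epsilon\ge\sigma\big(c-\mathbb E[(q^U)^\top x^U]\big)-4\sigma^2. \tag{10}
$$
Average (9) over $r$, multiply by $1-\alpha$, and add $\alpha$ times (10). By (7), every coordinate of $\alpha x^r+(1-\alpha)\bar x^r$ is at most $c$. Hence
$$
\epsilon\ge\sigma(1-\alpha)\eta-4\sigma^2\ge\frac{\eta^2}{64}=2^{-10}D(w)^4.\qquad\blacksquare
$$

### B.4 Proof of Proposition 3.5

Choose $j$ with $w_j=\|w\|_\infty$, and let $U$ be uniform modulo $2j$. Pair $t$ with $t+j$ whenever $(t+U)\bmod2j\in\{0,\dots,j-1\}$. Each pair receives an independent uniform covariate and an independent random sign. Its first label is that sign, and its second label is the opposite sign.

The process is stationary with regression function zero, so $\mathcal E\ge-2\mathbb E[Y_0\hat h_0(Z_0)]$. If time $0$ is first in its pair, the conditional expectation of this product is zero.

If time $0$ is second, let $W=\sum_iw_i\mathbf 1\{Z_{-i}=Z_0\}\ge w_j$. The forecast is the weighted mean of the past labels in the cell $Z_0$. Given $U$ and the covariates, $Y_0\hat h_0(Z_0)$ has mean $-w_j/W$. Given $U$, the mean of $W$ is at most $w_j+1/d$. This case has probability $1/2$, so Jensen's inequality gives $\mathcal E\ge w_j/(w_j+1/d)$. $\blacksquare$

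### B.5 Proof of Theorem 4.1

Let $c_t=1-(1-\alpha)\sum_{j\le n-t}\pi_j\ge0$. Any sequence $x_t$ that vanishes for $t\le0$ satisfies
$$
\sum_{t=1}^n\big[x_t-(1-\alpha)(\pi*x)_t\big]=\sum_{t=1}^nc_tx_t.
$$
This applies to $b_t$ and $\tilde b_t$. Since $\sum_{t=1}^n\sum_{j>n-t}\pi_j=\mu_n$, we also have
$$
\sum_{t=1}^nc_t\le n\alpha+\mu_n,\qquad
\sum_{t=1}^n\big[\gamma_t-(\pi*\gamma)_t\big]\le\mu_nd\log(1+4/\epsilon).
$$
For ERM, sum Lemma A.1 with $\epsilon=\alpha/n$, using $m_t\ge(\pi*b)_t$ and $b_t\le B_t(g_t)$. For rule (3), sum Lemma A.2. In both cases, with $r_n$ the stated learning error and $u$ as in (2),
$$
\sum_{t=1}^n\ell_t(\hat h_t)\le nr_n+\frac1\alpha\sum_{t=1}^nc_tB_t(g_t)
=nr_n+\sum_{i=1}^n\sum_{t=i}^nu_{t-i}c_t\,\ell_i(g_t). \tag{11}
$$

Consider a walk started at $i$ that, at each stage, stops with probability $\alpha$ and otherwise takes a step with law $\pi$. It visits $t$ with probability $u_{t-i}$. From there, it stops or jumps beyond $n$ with probability $c_t$. Thus $(u_{t-i}c_t)_{t=i}^n$ is the law of its last position $T_i$ in $\{i,\dots,n\}$. In particular, these coefficients sum to one.

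Take expectations in (11) and use $\mathbb E[\ell_i(g)-\ell_i(h_i^*)]=\|g-h_i^*\|^2_{L_2(P_i)}$. This gives
$$
\bar{\mathcal E}_n\le r_n+\frac1n\sum_{i=1}^n\mathbb E\|g_{T_i}-h_i^*\|_{L_2(P_i)}^2.
$$
The difference $T_i-i$ is at most the total displacement of the walk, which equals $j$ with probability $\alpha u_j$. The last term is therefore at most $\alpha\Delta_0+(1-\alpha)\sum_jw_j\Delta_j$. Since $\Delta_j$ is nondecreasing, this is at most $\sum_jw_j\Delta_j$. $\blacksquare$

## C Derivations for the applications

For the kernels of Section 4, comparison of sums with integrals gives
$$
N_s\asymp s,\qquad \sum_jjw_j\lesssim s,\qquad \sum_jj^{2\nu}w_j\lesssim s^{2\nu}.
$$
Taking means in (1) shows that $\mu_n\le\sum_jj\pi_j=\alpha\sum_jjw_j\lesssim1$. When $s\log n\le n$, the learning errors in Theorem 4.1 are thus $O(d/s)$ and $O(\log M/s)$.

If $\|g_t-h_t^*\|_\infty\le\epsilon$, then $\Delta_j\le2\epsilon^2+2\kappa^2j^{2\nu}$. The three models use the following choices.

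- For linear models, $d\le p$ and $\epsilon=0$.
- For step functions, $d=\lceil s^{1/3}\rceil$ and $\epsilon=1/d$.
- A Hölder ball has a sup-norm $\epsilon$-net with $\log M\lesssim\epsilon^{-p/a}$ (Kolmogorov and Tikhomirov, 1959). Take $\epsilon=s^{-a/(2a+p)}$.

Each bound has the form $As^{-b}+\kappa^2s^{2\nu}$. Choosing $s=(A/\kappa^2)^{1/(2\nu+b)}$ gives Table 1.

## D Weight families

**Exponential and seasonal weights.** A point mass $\pi$ at $1$ gives exponential smoothing. A point mass at a seasonal lag gives exponential smoothing over past seasons. Mixtures of the two are also allowed in (1).

**Log-convex weights.** Kaluza (1928) proved that a bounded positive sequence with $u_0=1$ and $u_j^2\le u_{j-1}u_{j+1}$ for all $j\ge1$ is a renewal sequence. This applies to $u_j=k(j/s)$ for a positive log-convex kernel.

For positive log-convex weights, take $u_0=1$ and $u_j=w_jw_2/w_1^2$ for $j\ge1$. Then $u_1^2=u_0u_2$, so Kaluza's condition holds. By (2), $\alpha/(1-\alpha)=w_1^2/w_2$.

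**Windows, Gaussian and Brown kernels.** A renewal sequence is nonnegative and satisfies $u_2=f_2+u_1^2\ge u_1^2$. Every $p$-function therefore satisfies $k\ge0$ and $k(2x)\ge k(x)^2$. Since it is positive near zero, it is positive everywhere. This excludes compactly supported kernels and Brown's kernel. The Gaussian kernel is excluded because $e^{-4x^2}<e^{-2x^2}$ for $x>0$.
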